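\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\conf}{\leftrightarrow}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sel}{\mathbf{S}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}

\title{Identifying Selection Structure in Sequential Data:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zheng2024} state that selection pairs, direct relations and confounded pairs in sequential data are nonparametrically identifiable under certain structural conditions. We show that this statement is false, even without latent confounders: two models on three observed variables satisfy all its hypotheses and have the same observed distribution, yet only one involves selection. The statement therefore has no proof at full strength. We give a corrected theorem with a short proof, in which moralization and a backward induction replace the original enumeration of paths. The proof treats the cases with and without confounders together, and uses fewer than $2N^2$ conditional independence tests on $N$ variables. The correction adds one condition and leaves out one kind of selection pair. For methods based on conditional independence, we show that no clause of the condition can be deleted and that the omitted pairs cannot be recovered.
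\end{abstract}

\section{Introduction}

Two entries of a sequence may be dependent because one causes the other, because they have a hidden common cause, or because both affect whether the sequence is recorded. These explanations lead to different models, so it matters whether observational data can tell them apart. Time order settles the direction of any causal edge, but it does not settle which explanation applies.

Conditional independence (CI) under selection and confounding is described by ancestral graphs \citep{richardson2002}, and the FCI algorithm recovers such a graph up to equivalence \citep{spirtes1995,zhang2008}. \citet{carey2025} characterize the structures that remain indistinguishable under interventions, and give sufficient conditions for observational equivalence. For sequential data, \citet{zheng2024} claim that certain structural conditions make the type of every dependent pair identifiable. Their argument checks an algorithm by a long, nested enumeration of paths, once without confounders and once with them. We know of no other proof and of no earlier correction.

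In this paper, we first refute that claim (Proposition~\ref{prop:false}). We then prove a corrected version (Theorem~\ref{thm:main}) and give an example for each change we make (Remark~\ref{rem:masked} and Proposition~\ref{prop:clauses}). The only result we take without proof is the moralization criterion of \citet{lauritzen1990}. Several ideas come from earlier work. The use of the edge $X_{j-1}\to X_j$ to probe a pair that ends at $X_j$, and of the collider $X_i$ to detect a confounder, is due to \citet{zheng2024}. Our Lemma~\ref{lem:moral} is a form of the augmentation criterion of \citet{richardson2002}. The fact that conditioning on an ancestor of a selection variable cannot destroy an independence appears in \citet[Lemma~2]{claassen2011}. Removing variables one at a time by means of their Markov boundaries is the strategy of \citet{akbari2021}.

\section{Preliminaries}
\label{sec:pre}

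We use the model of \citet{zheng2024}. A directed acyclic graph (DAG) $\G$ contains observed variables $X_1,\dots,X_N$, selection variables $\Sel$ and latent confounders $\mathbf C$. We identify $X_i$ with $i$ and write $[j]=\{1,\dots,j\}$. Every edge $i\to j$ has $i<j$. A selection variable has no children and at least two parents, all observed. A confounder has no parents and at least two children, all observed. Confounders of the same pair are merged into one.

The data follow $P(\mathbf X\mid\Sel=\mathbf 1)$. We write $a\indep b\mid Z$ if $X_a$ and $X_b$ are independent in this distribution given the variables in $Z\setminus\{a,b\}$. The Markov condition and faithfulness say that this holds exactly when $(Z\setminus\{a,b\})\cup\Sel$ d-separates $a$ and $b$. We work in the large-sample limit, where CI tests are exact. A feature of $\G$ is \emph{identifiable} if it agrees in any two models that satisfy the hypotheses and have the same observed distribution.

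\begin{definition}[Dependent Pairs]
Let $i<j$. The pair $(i,j)$ is a \emph{selection pair}, written $i\sim j$, if $i$ and $j$ are parents of a common selection variable. It is a \emph{direct relation} if $i\to j$, and is then \emph{higher-order} if $j\ge i+2$. It is a \emph{confounded pair}, written $i\conf j$, if $i$ and $j$ are children of a common confounder. It is a \emph{dependent pair} if it has at least one of these types.
\end{definition}

Throughout, $A$ is the set of observed ancestors of selection variables.

\begin{definition}[Pure and Masked Pairs]
A selection pair is \emph{pure} if it is not a direct relation. An index $j$ is \emph{supported} if it belongs to a pure selection pair or has a child in $A$. A selection pair $(i,j)$ is \emph{masked} if $i\to j$ and $j$ is supported.
\end{definition}

\section{Identifiability of Selection Structure}

We begin with the published statement (Section~\ref{sec:false}) and its correction (Section~\ref{sec:main}). We then explain why masked pairs are left out (Section~\ref{sec:masked}) and describe the algorithm behind the proof (Section~\ref{sec:alg}).

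\subsection{Non-Identifiability Under the Original Conditions}
\label{sec:false}

Here are the two conditions of \citet{zheng2024} in our notation.

\begin{condition}\label{con:1}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $i\sim j$, then $j\ge i+2$, $(j-1,j)$ is a dependent pair, and
  \begin{enumerate}[label=(\alph*),nosep]
  \item $(i,j+1)$ is not a dependent pair;
  \item at most one higher-order direct relation ends at $j$;
  \item if $j=i+2$, there is no edge $i\to(i+1)$.
  \end{enumerate}
\item If $i\to j$ or $i\conf j$, then $(j-1,j)$ is a dependent pair. For such a pair, $(i,j-1)$ is not a dependent pair if $j$ is a cause of a selection variable, and $(i,j+1)$ is not a dependent pair if $j=i+2$.
\end{enumerate}
\end{condition}

\begin{condition}\label{con:2}
If $i\conf j$, then $(i-1,j-1)$ and $(i+1,j-1)$ are not dependent pairs, $(i-1,j)$ and $(i,j)$ are not selection pairs, and $(i-1,i+1)$ and $(i+1,j+1)$ are not direct relations. Neither $i$ nor $j$ belongs to a second confounded pair or to a higher-order direct relation.
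\end{condition}

Condition~\ref{con:2} forces $j\ge i+2$, since otherwise $\{i+1,j-1\}$ is the confounded pair itself. We read ``cause'' in Condition~\ref{con:1}(ii) as ``parent''. Proposition~\ref{prop:false} and Theorem~\ref{thm:main} also hold if it is read as ``ancestor''.

Theorem~2 of \citet{zheng2024} asserts that all selection pairs, direct relations and confounded pairs are identifiable under the Markov condition, faithfulness, and Conditions~\ref{con:1} and~\ref{con:2}. Their Theorem~1 is the case $\mathbf C=\emptyset$. The following example refutes both.

\begin{proposition}\label{prop:false}
The graphs
\[
\G:\quad 1\to3\leftarrow2,\quad 1\to S\leftarrow3
\qquad\text{and}\qquad
\G':\quad 1\to3\leftarrow2,\quad 1\to2
\]
satisfy Conditions~\ref{con:1} and~\ref{con:2}. They carry Markov and faithful models with the same observed distribution.
\end{proposition}

\paragraph{Proof (Intuition and Sketch).}
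Selection keeps the collider $3$ open in $\G$, so the data satisfy no CI relation. Any such distribution is Markov and faithful to the complete DAG $\G'$. Appendix~\ref{app:false} gives the full proof with an explicit Gaussian distribution.

\paragraph{Implications.}
Under the original conditions, even the presence of selection is not identifiable. The original proof compares $X_i$ with an auxiliary variable $X_k$ and assumes that the two do not form a dependent pair, which fails in $\G'$. Excluding this one example is not enough, as Section~\ref{sec:examples} shows.

\subsection{Identifiability With and Without Latent Confounders}
\label{sec:main}

\begin{condition}\label{con:3}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Clauses (a)--(c) also hold for every higher-order direct relation and every confounded pair $(i,j)$ with $j\in A$.
\item No pair $(i,i+2)$ is both a selection pair and a direct relation.
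\item If $i\conf j$, then $(i-1)\to i$.
\item If $i\conf j$ and $j\in A$, then $(i-1,j+1)$ is not a dependent pair.
\item If $i\conf j$ and $j\notin A$, then $i\notin A$ and $i$ is not an ancestor of $j$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:pre}, assume the Markov condition, faithfulness, and Conditions~\ref{con:1}--\ref{con:3}. Then the set $A$, all direct relations, all confounded pairs and all selection pairs that are not masked are identifiable, using fewer than $2N^2$ CI tests. In particular, among graphs without masked pairs, all three types of pair are fully identifiable.
\end{theorem}

\paragraph{Proof (Intuition and Sketch).}
The full proof is in Appendix~\ref{app:main}. We treat $j=N,N-1,\dots,1$ in turn and condition on $[j]\cup A$. This set is known once the later indices have been treated. It contains all its observed ancestors, so each test amounts to checking an edge in a moral graph. Later variables can give $j$ spurious earlier neighbors, but all of these come from $j+1$. They are already known and can be removed. We classify the remaining neighbors by testing them against $j-1$. A collider test then decides whether $j\in A$, which lets the induction continue. A final forward pass separates confounded pairs from direct relations.

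\paragraph{Discussion on Assumptions.}
A collider in $A$ is open in every test, so it links its parents as a selection variable would. This is why Condition~\ref{con:3}(i) extends the rules for selection pairs to the other pairs that end in $A$. Part (ii) excludes the example in Proposition~\ref{prop:false}. Part (iii) supplies an edge that the original argument uses but does not assume. Part (iv) is clause (a) for the link that a confounder induces between $i-1$ and $j$. Part (v) allows the collider $i$ to be closed. Condition~\ref{con:3} is a real restriction, and we do not claim that it is the weakest possible one.

\paragraph{Implications.}
When $\mathbf C=\emptyset$, Conditions~\ref{con:2} and~\ref{con:3}(iii)--(v) are vacuous, so one proof corrects both published theorems. If in addition no higher-order direct relation ends in $A$, then all of Condition~\ref{con:3} holds and no pair is masked. On that class, the published conclusion holds unchanged.

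\subsection{Equivalent Representations of Selection Structure}
\label{sec:masked}

\begin{remark}\label{rem:masked}
If $i\to j$ and $j$ is supported, then adding or deleting a selection variable with parent set $\{i,j\}$ changes no CI relation.
\end{remark}

The proof is in Appendix~\ref{app:examples}. For instance, the graph with $1\to4\leftarrow3$ and $2\sim4$ satisfies Conditions~\ref{con:1}--\ref{con:3} both with and without $1\sim4$. No method based on CI tests can therefore recover masked pairs.

\subsection{Identification Algorithm}
\label{sec:alg}

For each $j$, define
\[
P_j=\begin{cases}\{i-1,i\}&\text{if $i\conf j$ for some $i<j$,}\\ \{a\le j-2: a\to j\}&\text{otherwise,}\end{cases}
\qquad
Q_j=\{a<j:(a,j)\text{ is a pure selection pair}\}.
\]
Let $E_j=P_j\cup Q_j$. Let $B_j=E_j\cup\{j-1\}$ if $(j-1)\to j$, and $B_j=E_j$ otherwise. Finally, put
\[
W_j=[j]\cup A,\qquad
I_j=\begin{cases}P_{j+1}&\text{if }j+1\in A,\\ \emptyset&\text{otherwise.}\end{cases}
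\]
The set $I_j$ holds the spurious neighbors that $j$ inherits from $j+1$.

\paragraph{Stage One.} For $j=N,\dots,1$:
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=4.5em]
\item Compute $B_j=\{a<j: a\dep j\mid W_j\}\setminus I_j$ and $E_j=B_j\setminus\{j-1\}$. Output $(j-1)\to j$ if $j-1\in B_j$.
\item Compute $P_j=\{a\in E_j: a\dep (j-1)\mid W_j\}$ and $Q_j=E_j\setminus P_j$. Output $a\sim j$ for each $a\in Q_j$.
\item If $j$ is supported, put $j$ in $A$. Otherwise, put $j$ in $A$ and output $a\sim j$ exactly when $P_j=\{a\}$ with $a\le j-3$ and no $k$ with $a<k<j$ satisfies
\begin{equation}\label{eq:open}
a\indep k\mid Z_k\quad\text{and}\quad a\dep k\mid Z_k\cup\{j\},\qquad\text{where } Z_k=[k]\cup(A\setminus[j]).
\end{equation}
\end{enumerate}

\paragraph{Stage Two.} For $j=1,\dots,N$, output $i\conf j$ if $P_j=\{i-1,i\}$ and either $j\in A$ or $(i-1)\indep j\mid U$. Here $U$ consists of $A$, $i-1$, $j-1$ and their observed ancestors. In all other cases, output $a\to j$ for each $a\in P_j$.

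\section{Examples}
\label{sec:examples}

\begin{proposition}\label{prop:clauses}
In each row of Table~\ref{tab:ex}, the graphs $\G$ and $\G'$ have the same CI relations and different direct relations. Both satisfy Conditions~\ref{con:1} and~\ref{con:2}, and all of Condition~\ref{con:3} except possibly the listed clause. Hence Theorem~\ref{thm:main} fails if any one of these clauses is deleted.
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{cllll}
\toprule
Row & Deleted clause & In both graphs & Only in $\G$ & Only in $\G'$\\
\midrule
1 & (i), clause (a) & $1\to\cdots\to6$, $2\sim6$ & $1\to5$, $1\sim6$ & $1\to6$, $1\sim4$\\
2 & (i), clause (b) & $1\to4$, $2\to4$, $3\to\cdots\to6$, $1\sim6$ & $1\to2$ & none\\
3 & (i), clause (c) & $1\to3$, $2\to\cdots\to5$, $2\sim5$ & $1\to2$ & none\\
4 & (ii) & $1\to3$, $2\to3$ & $1\sim3$ & $1\to2$\\
5 & (iii) & $2\to3$ & $1\conf3$ & $1\to3$\\
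6 & (iv) & $1\to\cdots\to7$, $1\sim7$ & $2\conf6$ & $1\sim5$, $2\to6$, $1\to7$\\
7 & (v), ancestor of $j$ & $1\to\cdots\to6$ & $2\conf6$ & $1\to6$, $2\to6$\\
8 & (v), $i\notin A$ & $2\to3$, $1\sim3$, $4\to5$ & $3\conf5$ & $2\to5$, $3\to5$\\
\bottomrule
\end{tabular}
\caption{Graphs with the same CI relations. Dots denote a chain through consecutive indices. Each selection pair has its own selection variable.}
\label{tab:ex}
\end{table}

The proof is in Appendix~\ref{app:examples}. Row~1 shows that the original conditions do not let CI tests locate even pure selection pairs. Row~7 concerns the two structures that the third stage of the original algorithm is meant to separate. On an unbroken chain, no CI test separates them.

\section{Conclusion}

The identifiability theorems of \citet{zheng2024} do not hold as stated. Their conclusion does hold, apart from masked pairs, once Condition~\ref{con:3} is added. The proof becomes short when one conditions on all ancestors of the selection variables and works backward in time. We leave open an exact description of the graphs that are identifiable under Conditions~\ref{con:1} and~\ref{con:2} alone.

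\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:false}}
\label{app:false}

\begin{proof}
Condition~\ref{con:2} is vacuous. Both graphs contain $2\to3$, have $1\to3$ as their only higher-order direct relation, and have no index $4$. The graph $\G$ has no dependent pair $(1,2)$, and $\G'$ has no selection variable. These facts give every clause of Condition~\ref{con:1}.

For $\G$, let $X_1,X_2,\varepsilon$ be independent standard normal variables, and set
\[
X_3=X_1+X_2+\varepsilon,\qquad L=X_1+2X_3,\qquad P(S=1\mid\mathbf X)=e^{-L^2/2}.
\]
Given $S=1$, the vector $\mathbf X$ is a centered Gaussian with precision and covariance matrices
\[
K=\begin{pmatrix}3&1&1\\1&2&-1\\1&-1&5\end{pmatrix},\qquad
K^{-1}=\frac1{18}\begin{pmatrix}9&-6&-3\\-6&14&4\\-3&4&5\end{pmatrix}.
\]
No entry is zero, so no two variables are independent, either marginally or given the third. This agrees with d-separation in $\G$ given $S$, because $3$ is adjacent to $1$ and $2$ and the path $1\to3\leftarrow2$ is always open. The same density factorizes as $p(x_1)\,p(x_2\mid x_1)\,p(x_3\mid x_1,x_2)$, so it is also generated by $\G'$. It is faithful to $\G'$, since it has no independences.
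\end{proof}

The example remains valid if faithfulness is also required of the joint law of $(\mathbf X,S)$. Before selection, the only independence among the $X_i$ is $X_1\indep X_2$. Moreover, $P(S=1\mid X_T)$ is a strictly decreasing function of $|\mathbb E[L\mid X_T]|$. For $T=\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\}$, this conditional mean is
\[
3X_1,\quad 2X_2,\quad \tfrac73X_3,\quad 3X_1+2X_2,\quad X_1+2X_3,\quad \tfrac52X_3-\tfrac12X_2,
\]
respectively. Each expression involves every variable in $T$. So the only independence between $S$ and an observed variable is $S\indep X_2\mid X_1,X_3$, which $\G$ entails.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the following criterion of \citet{lauritzen1990}. In a DAG, a set $Z$ d-separates $a,b\notin Z$ if and only if it separates them in the moral graph of the subgraph induced by $\{a,b\}\cup Z$ and their ancestors. The moral graph is formed by joining any two parents of a common child and dropping all directions.

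Let $\fa(v)$ consist of $v$ and its observed parents. Call $W\subseteq[N]$ \emph{closed} if it contains $A$ and contains $\fa(v)$ for each $v\in W$. Every $W_j$ is closed. The \emph{blocks} of a closed set $W$ are the sets
\[
\pa(S)\ \ (S\in\Sel),\qquad \fa(v)\ \ (v\in W),\qquad \fa(i)\cup\fa(v)\ \ (i\conf v \text{ and } i,v\in W),
\]
where $\pa(S)$ is the set of parents of $S$. Let $M(W)$ be the undirected graph on $W$ that joins two indices when they share a block. The first lemma does not need Condition~\ref{con:3}.

\begin{lemma}\label{lem:moral}
Let $a,b\notin Z$, and let $W$ be the smallest closed set containing $\{a,b\}\cup Z$. Then $a\indep b\mid Z$ if and only if $Z$ separates $a$ and $b$ in $M(W)$. In particular, for any closed $W$ and distinct $a,b\in W$, we have $a\dep b\mid W$ if and only if $a$ and $b$ share a block of $W$.
\end{lemma}

\begin{proof}
Apply the criterion to the conditioning set $Z\cup\Sel$. The moral graph consists of $W$, $\Sel$ and the confounders with a child in $W$. We may delete $\Sel$ from it, since $\Sel$ belongs to the separating set. Two observed vertices are adjacent exactly when they share a block of one of the first two kinds. By Condition~\ref{con:2}, each confounder has two children and shares neither with another confounder. So no two confounders are adjacent, and the neighbors of a confounder form the union of $\fa(v)$ over its children $v\in W$. Replacing each confounder by a clique on its neighbors preserves separation among observed vertices and gives $M(W)$. For the last statement, take $Z=W\setminus\{a,b\}$.
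\end{proof}

By Conditions~\ref{con:1}(i) and~\ref{con:3}(i), clauses (a)--(c) hold for every dependent pair $(i,j)$ with $j\in A$ and $j\ge i+2$.

\begin{lemma}\label{lem:sets}\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item The sets $P_j$ and $Q_j$ are disjoint. Their union $E_j$ consists of those $a\le j-2$ for which $(a,j)$ is a dependent pair or $(a+1)\conf j$. If $E_j\ne\emptyset$, then $(j-1)\to j$.
\item If $a\in E_j\cap E_{j+1}$, then $j\notin A$ and $a\ne j-2$.
\item If $j\in A$, then $E_j\cap B_{j-1}=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $i\conf j$, Condition~\ref{con:2} excludes $(i-1)\sim j$, $i\sim j$, and any other confounded pair or higher-order direct relation at $j$. The first two statements now follow from the definitions. If $E_j\neq\emptyset$, then $(j-1,j)$ is a dependent pair by Condition~\ref{con:1}. It is a direct relation, since consecutive indices never form a selection pair or a confounded pair. For the same reason, $j-2\in E_j$ implies that $(j-2,j)$ is a dependent pair.

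(2) We cannot have $(a+1)\conf(j+1)$, because Condition~\ref{con:2} for that pair would forbid both ways of having $a\in E_j$. So $(a,j+1)$ is a dependent pair. If $j\in A$, this contradicts clause (a) when $(a,j)$ is a dependent pair, and Condition~\ref{con:3}(iv) when $(a+1)\conf j$. If $a=j-2$, it contradicts Condition~\ref{con:1} for the pair $(j-2,j)$.

(3) Let $a\in E_j$. Then $(j-1)\to j$, so $j-1\in A$, and (2) gives $a\notin E_{j-1}$. Hence $a\in B_{j-1}$ would require $a=j-2$ and $a\to(a+1)$. Clause (c) for $(a,j)$ forbids this.
\end{proof}

\begin{lemma}\label{lem:column}
The set $\{a<j:a\dep j\mid W_j\}$ is the disjoint union of $B_j$ and $I_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moral}, we must list the indices $a<j$ that share a block of $W_j$ with $j$. The block of a confounded pair $i\conf v$ is $\{i-1,i,v-1,v\}$, by Conditions~\ref{con:2} and~\ref{con:3}(iii) and Lemma~\ref{lem:sets}(1). So the blocks $\pa(S)$ and the blocks with largest element $j$ together contribute exactly $B_j$.

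Any other block containing $a$ and $j$ has a largest element $v>j$. Then $v\in A$, and the block is $P_v\cup\{v-1,v\}$. By clause (b), $P_v$ is either a single index or a set $\{i-1,i\}$ with $(i-1)\to i$. If $j\in P_v$, then $a=j-1$ and $a\to j$, so $a$ is already in $B_j$. Otherwise $j=v-1$, and this case contributes exactly $I_j$.

Disjointness follows from Lemma~\ref{lem:sets}(3) applied to $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify Stage One by downward induction on $j$. Suppose that $A\setminus[j]$ and the sets $B_v,P_v,Q_v$ for $v>j$ have been found. Then $W_j$ and $I_j$ are known.

\medskip\noindent\textbf{Step 1.} This is Lemma~\ref{lem:column}.

\medskip\noindent\textbf{Step 2.} If $a\in P_j$, then $a$ and $j-1$ share the block $P_j\cup\{j-1,j\}$, so $a\dep(j-1)\mid W_j$. If $a\in Q_j$, then $j\in A$, so $W_j=W_{j-1}$ and $I_{j-1}=P_j$. By Lemma~\ref{lem:sets}(1) and (3), $a\notin B_{j-1}\cup I_{j-1}$. Lemma~\ref{lem:column} now gives $a\indep(j-1)\mid W_j$.

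\medskip\noindent\textbf{Step 3.} For $v\in A$, clause (b) shows that $P_v$ comes from a direct relation if $|P_v|=1$ and from a confounded pair if $|P_v|=2$. So the children of $j$ in $A$ are known, as are the pure selection pairs containing $j$. We therefore know whether $j$ is supported. If it is, then $j\in A$, and every selection pair ending at $j$ is pure or masked.

Suppose that $j$ is not supported and $j\in A$. Having no child in $A$, the index $j$ is a parent of a selection variable, so it lies in a selection pair. Any such pair is a direct relation, and it ends at $j$ because $j$ has no child in $A$. Call it $(a,j)$. Conditions~\ref{con:1}(i), \ref{con:2} and~\ref{con:3}(ii) give $P_j=\{a\}$ and $a\le j-3$. Since $j$ is already an ancestor of $\Sel$, conditioning on it opens no new collider. Hence no $k$ satisfies \eqref{eq:open}, and the algorithm correctly reports $j\in A$ and $a\sim j$.

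Now suppose that $j\notin A$. The algorithm can err only if $P_j=\{a\}$ with $a\le j-3$, and in that case we find an index that satisfies \eqref{eq:open}. Let $k<j$ be the largest index with $k\in A$ or $a\notin E_k$. It exists and is at least $a+1$, since $a\notin E_{a+1}$. Every $l$ with $k<l\le j$ has $l\notin A$ and $a\in E_l=P_l$. Hence
\[
k\to(k+1)\to\cdots\to j,\qquad Z_k=W_k,\qquad I_k=\emptyset.
\]
If $k=a+1$, then $a\in E_{a+2}\cap E_{a+3}$. If $a\in E_k$, then $k\in A$ and $a\in E_k\cap E_{k+1}$. Lemma~\ref{lem:sets}(2) excludes both cases. So $a\notin B_k$, and Lemma~\ref{lem:column} gives $a\indep k\mid Z_k$. On the other hand, any closed set containing $Z_k\cup\{j\}$ contains $k+1$, and so has the block $P_{k+1}\cup\{k,k+1\}$. This block joins $a$ and $k$, so $a\dep k\mid Z_k\cup\{j\}$ by Lemma~\ref{lem:moral}. This completes the induction.

\medskip\noindent\textbf{Stage Two.} It remains to decide whether each $P_j$ comes from a confounded pair or from direct relations. The former is possible only if $P_j=\{i-1,i\}$, and it is then forced by clause (b) if $j\in A$. So let $P_j=\{i-1,i\}$ and $j\notin A$. The direct relations that end before $j$ have already been found, so $U$ is known.

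If $(i-1)\to j$, then $(i-1)\dep j\mid U$. If instead $i\conf j$, then $\fa(j)=\{j-1,j\}$, so $U\cup\{j\}$ is closed. This set omits $i$ by Condition~\ref{con:3}(v). It contains no child of $j$, because its elements beyond $j$ lie in $A$ and $j\notin A$. Its only block containing $j$ is therefore $\{j-1,j\}$, and Lemma~\ref{lem:moral} gives $(i-1)\indep j\mid U$.

\medskip
The output is thus correct, and it depends only on the CI relations of the observed distribution. Index $j$ uses at most $4(j-1)$ tests, so the total is at most $2N(N-1)$.
\end{proof}

\subsection{Proofs of Remark~\ref{rem:masked} and Proposition~\ref{prop:clauses}}
\label{app:examples}

By Lemma~\ref{lem:moral}, two graphs have the same CI relations if they have the same closed sets $W$ and the same graphs $M(W)$.

\begin{proof}[Proof of Remark~\ref{rem:masked}]
Since $j$ is supported, it is an ancestor of a selection variable other than the one added or deleted. The same is true of its parent $i$. So $A$ and the closed sets do not change. The block $\{i,j\}$ is contained in $\fa(j)$, so no graph $M(W)$ changes.
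\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clauses}]
The structural conditions are checked directly from the edge lists in Table~\ref{tab:ex}. We compare the CI relations.

In rows 1, 2, 3 and 6, both graphs have $A=[N]$, so $[N]$ is the only closed set. In both graphs, $M([N])$ consists of all edges between consecutive indices and the following further edges, where $ab$ stands for $\{a,b\}$:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
Row 1: & $14,\ 15,\ 16,\ 26$; & Row 2: & $13,\ 14,\ 24,\ 16$;\\
Row 3: & $13,\ 25$; & Row 6: & $15,\ 16,\ 17,\ 25,\ 26$.
\end{tabular}
\end{center}
In row 4, neither graph has a CI relation. In row 5, the only one in either graph is the marginal independence of $1$ and $2$.

In row 7, the closed sets of both graphs are the initial segments of $[6]$. In row 8, they are $[3]$, $[4]$ and $[5]$. In each of these rows, the blocks of $\G$ and $\G'$ agree on every closed set other than $[N]$. On $[N]$, both graphs gain the same maximal block, namely $\{1,2,5,6\}$ in row 7 and $\{2,3,4,5\}$ in row 8.
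\end{proof}

\end{document}
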